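# On the Work Required by Restarted GMRES with Variable Cycle Lengths for Hermitian Positive Definite Linear Systems

Claude

*Autonomous unpublished manuscript*

For Hermitian positive definite matrices with condition number $\kappa$, Joubert's work bound for restarted GMRES is proportional to $\kappa$ even at the best fixed restart length, against $\sqrt\kappa$ for the conjugate residual method. This paper shows that almost all of this gap disappears when the cycle lengths may vary. In exact arithmetic, with the cost of orthogonalization included, a deterministic rule for choosing the lengths reduces the residual of any such system by a factor $\zeta$ with work $O(\sqrt\kappa\,(\log\kappa)^{C\log\log\kappa}\log\zeta^{-1})$, where $C$ is an absolute constant. If the rule may take trial steps on a copy of the iterate, at full cost, the bound improves to $O(\sqrt\kappa\,(\log\kappa)^{C}\log\zeta^{-1})$. A randomized rule attains the latter bound in expectation without trial steps. No spectral information is needed. The constants are large, and the results are of an asymptotic nature.

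KEY WORDS Positive definite linear systems; GMRES; Adaptive restarting; Computational complexity

## 1. Introduction

This paper concerns the linear system

$$Ax=b \tag{1.1}$$

with $A\in\mathbb C^{N\times N}$ Hermitian and positive definite (HPD), of condition number $\kappa$.

Restarted GMRES [11] proceeds in cycles. A cycle of length $s$ replaces the residual $r$ by

$$r'=p(A)r,\qquad \deg p\le s,\quad p(0)=1,\quad \|r'\|\text{ minimal} \tag{1.2}$$

Joubert [9] assigned to it the work $s(a_ws+b_w)$, where the quadratic term accounts for orthogonalization. With a fixed $s$, the Chebyshev bound then gives

$$w(s)=\frac{s(a_ws+b_w)\log\zeta^{-1}}{\log\cosh s\gamma},\qquad \gamma=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1} \tag{1.3}$$

as the work needed to reduce the residual by a factor $\zeta$. Theorem 4.1 of [9] states that $w$ has a unique minimizer. The analysis following it shows that the minimizer is of order $\kappa^{1/3}$, and that the minimum is asymptotic to $\frac12a_w\kappa\log\zeta^{-1}$.

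The Chebyshev bound is attained by a residual supported on the $s+1$ extreme points of the Chebyshev polynomial [8]. The polynomial has the same modulus at all these points, so the bound is attained again in every later cycle. Hence the order $\kappa$ is not an artifact of the estimate. The same example shows that every polynomial method needs at least $\gamma^{-1}\log\zeta^{-1}\ge\frac12(\sqrt\kappa-1)\log\zeta^{-1}$ iterations in the worst case.

Varying $s$ is known to help in practice. Joubert's own adaptive rule was much faster on his symmetric test problem than the fixed lengths he tried. Other rules were proposed by Zhang and Nodera [14] and by Baker, Jessup and Kolev [2], who gave a heuristic explanation for symmetric matrices. Pronzato, Wynn and Zhigljavsky [10] reported large gains from switching between lengths one and two in restarted conjugate gradients. We know of no published bound for such a rule which improves on the order $\kappa$ for all HPD systems.

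A different approach is to change the method, by carrying vectors across restarts [3] or by prescribing step lengths [13], [7]. For the unchanged method with fixed $s$, the limiting behavior of the residual directions was studied by Akaike [1] and Forsythe [6], and was recently classified by Colbrook, Stepaniants and Townsend [4].

Here only the cycle lengths are chosen. We prove that, in exact arithmetic, a deterministic choice brings the total work within a factor $(\log\kappa)^{O(\log\log\kappa)}$ of the lower bound above, for every HPD system. The factor becomes $(\log\kappa)^{O(1)}$ if trial steps are allowed, or in expectation if random choices are allowed. The cycles of the deterministic rules have length at most $\kappa^{1/4+o(1)}$, which is asymptotically less than the best fixed length.

The starting point is an old observation: many short steps leave a residual on which a more elaborate step is unusually effective [5]. We use it recursively. If the components at eigenvalues above $u^{-2}$ have been damped, a sequence of cycles of decreasing length extends the damping down to $u^{-4}$. After $O(\log\log\kappa)$ such steps, one more cycle reaches the bottom of the spectrum.

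Section 2 defines the restart rules and their cost. Section 3 develops inequalities for consecutive cycles, and section 4 uses them to prove the damping step. In section 5 the strategies are defined and the main result, Theorem 5.1, is proved.

## 2. Definition of restart rules

Exact arithmetic is assumed throughout. As in [9], only vector work is counted, so a cycle of length $s$ costs at most $(a_w+b_w)s^2$.

An *online rule* selects each length from the residual norms and the polynomials $p$ of the preceding cycles. These are available from the Hessenberg matrices of GMRES without further vector work. An online rule may be deterministic or randomized. A *look-ahead rule* may also run cycles on a copy of the current iterate and inspect their polynomials, and these cycles are charged in full. In all cases the approximate solution is produced by a sequence of ordinary cycles (1.2).

Until subsection 5.3 we suppose that the spectrum of $A$ lies in a known interval $[\epsilon,1]$, with $\epsilon=1/\kappa$. Let $\nu$ be the spectral measure of $r$, so that $\|f(A)r\|^2=\int|f|^2d\nu$. A cycle replaces $\nu$ by $p^2\nu$.

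If $r'\ne0$, then $\nu$ has more than $s$ points in its support, and $p$ is the orthogonal polynomial of degree $s$ for $\lambda\,d\nu(\lambda)$. We write

$$p(\lambda)=\prod_{n=1}^s(1-\lambda/\theta_n),\qquad \epsilon\le\theta_1<\dots<\theta_s\le1,\qquad S(p)=\sum_{n=1}^s\frac1{\theta_n}$$

For the Chebyshev polynomials $T_n$ we use the bounds $T_n(1+z)\ge1+n^2z$ for $z\ge0$, and $|T_n(z)|\le(2|z|)^n$ for real $|z|\ge1$.

## 3. Convergence theory for consecutive cycles

Consider a cycle of length $s$ with $r'\ne0$. For $y\ge0$ let $d\nu_y=\lambda\,d\nu/(\lambda+y)$, and let $Z_y$ and $Z_y'$ be the masses of this measure before and after the cycle. Define the *gain* of the cycle by

$$G(y)=2\log p(-y)+\log(Z_y/Z_y') \tag{3.1}$$

In particular $G(0)=\log(\|r\|^2/\|r'\|^2)$.

Put $\hat p=p/p(-y)$. If $F$ is a real polynomial with $\deg F\le s$ and $F(-y)=1$, then $\lambda+y$ divides $F-\hat p$. Orthogonality therefore gives

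$$\int\hat pF\,d\nu_y=\int\hat p^2d\nu_y=e^{-G(y)}Z_y\le\int F^2d\nu_y \tag{3.2}$$

The second part of the next lemma extends the known monotonicity of the convergence factor for a fixed length ([6], [10], [12]).

**Lemma 3.1.**

1. *$G(y)\ge\log p(-y)$ for $y\ge0$, and $G(0)\ge\epsilon S(p)$.*
2. *If the cycle is followed by cycles of total length at most $s$, then these leave a nonzero residual, and their gains satisfy $\sum_jG_j(y)\le G(y)$.*

*Proof* 1: Let $\pi_j$ be the orthonormal polynomials for $\nu_y$. By the minimum property (3.2),

$$\hat p(z)=e^{-G(y)}Z_y\sum_{j=0}^s\pi_j(z)\pi_j(-y)$$

For $z\le\epsilon$ every term of the sum is nonnegative, and the first equals $1/Z_y$. Hence $\hat p(z)\ge e^{-G(y)}$. Take $z=0$ for the first claim. For the second take $y=0$, $z=\epsilon$, and use $p(\epsilon)\le e^{-\epsilon S(p)}$.

2: In (3.2) let $F$ be the product of the polynomials of the following cycles, normalized at $-y$. The Cauchy–Schwarz inequality gives $e^{-2G(y)}Z_y\le\int\hat p^2F^2d\nu_y$. For $y=0$ this shows that the residual is nonzero. For any $y$ the right side equals $Z_y\exp(-G(y)-\sum_jG_j(y))$. ■

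The *level* of a cycle is

$$\delta=\min\{y\ge0:\ G(y)\ge\log2\}$$

By part 1, $\delta\le\theta_1\le1$. By part 2, along cycles of nonincreasing length the gains are nonincreasing and the levels are nondecreasing. In such a sequence, the level of a cycle is therefore a lower bound for its own zeros and for all later zeros.

**Lemma 3.2.** *A cycle of level $\delta>0$ satisfies $\theta_n\ge n^2\delta/3$ for $1\le n\le s$, and $G(y)\le13\sqrt{y/\delta}$ for $y\ge\delta$.*

*Proof* By continuity $G(\delta)=\log2$. Thus $1\le p(-\delta)\le2$, and $Z_\delta/2\le Z_\delta'\le2Z_\delta$. Let

$$F(\lambda)=T_n\Big(1-\frac{\lambda}{2\theta_n}\Big)\prod_{j>n}(1-\lambda/\theta_j)$$

On $[0,2\theta_n]$ we have $|F|\le1$. For $\lambda=z\theta_n$ with $z\ge2$,

$$|T_n(1-z/2)|\le(z-1)^n\le\prod_{j\le n}|1-\lambda/\theta_j|$$

so $|F|\le|p|$ there. Hence $\int F^2d\nu_\delta\le3Z_\delta$, and (3.2) gives $F(-\delta)^2\le6$. Since $F(-\delta)\ge1+n^2\delta/(2\theta_n)$, the first claim follows.

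The product formula for $\sinh$ now gives $\log p(-y)\le\pi\sqrt{3y/\delta}$. For $y\ge\delta$ we also have $Z_y\le Z_\delta$ and $Z_y'\ge(\delta/y)Z_\delta'$. Therefore

$$G(y)\le2\pi\sqrt{3y/\delta}+\log(2y/\delta)\le13\sqrt{y/\delta}\qquad ■$$

The last lemma of this section concerns GMRES(1). It rests on Akaike's monotonicity of the variance [1]. A related bound for every fixed length, with a constant depending on the trajectory, is given in [4, Lemma 2.1].

**Lemma 3.3.** *Suppose the first cycle of GMRES(1) has $\|r'\|^2\ge\frac34\|r\|^2$. Then the iteration does not terminate, and the zeros $\xi_0,\xi_1,\dots$ of its successive cycles satisfy*

$$\sum_{k\ge0}|\log(\xi_{k+2}/\xi_k)|\le8\log\kappa+1$$

*Proof* Termination is excluded by Lemma 3.1. Let $r_k$ be the residuals, and let $v_k$ be $(-1)^kA^{1/2}r_k$ scaled to unit length. Then

$$\xi_k=v_k^*Av_k,\qquad \sigma_kv_{k+1}=(A-\xi_k)v_k,\qquad v_{k+1}\perp v_k$$

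where $0<\sigma_k\le1$ and $\sigma_0^2=\xi_0^2\,r_1^*Ar_1/r_0^*Ar_0\ge\frac34\epsilon^3$. These relations give

$$v_k^*v_{k+2}=\sigma_k/\sigma_{k+1},\qquad v_k^*Av_{k+2}=\xi_k\sigma_k/\sigma_{k+1}$$

The first identity shows $\sigma_k\le\sigma_{k+1}$. The second, with the Cauchy–Schwarz inequality in the $A$ inner product, shows $\xi_{k+2}/\xi_k\ge\sigma_k^2/\sigma_{k+1}^2$. So the negative parts of the terms $\log(\xi_{k+2}/\xi_k)$ sum to at most $\log\sigma_0^{-2}$. The signed partial sums telescope and are at most $2\log\kappa$. The sum of the moduli is thus at most $2\log\kappa+2\log\sigma_0^{-2}$. ■

## 4. Damping by cycles of decreasing length

Let $\ell=\lceil\log_2(4\kappa)\rceil$. Until subsection 5.3, $\kappa$ is assumed to exceed a sufficiently large absolute constant. The letters $c$ and $C$ denote positive absolute constants which may change from line to line.

### 4.1. Phases

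A *phase* starts from a residual normalized to $\|r\|=1$, and *stops* as soon as a cycle yields $\|r\|^2<\frac34$. All statements about a phase refer to cycles after which it has not yet stopped. The phases constructed in section 5 contain fewer than $\kappa$ residuals.

By Lemma 3.1, the cycles of a phase satisfy

$$\sum S(p)\le\kappa\log\tfrac43\le\kappa \tag{4.1}$$

For $0\le y\le1$ we have $3\epsilon/8\le Z_y\le1$. If $P$ is the product of the polynomials of consecutive cycles, summing (3.1) therefore gives

$$\sum G(y)\le2\log P(-y)+\ell\le2y\sum S(p)+\ell \tag{4.2}$$

For $y\le\epsilon/4$,

$$G(y)\le2yS(p)+G(0)+\log(1+y/\epsilon)\le\tfrac32\log\tfrac43+\log\tfrac54<\log2$$

Hence every cycle has level

$$\delta>\epsilon/4 \tag{4.3}$$

The damping achieved so far can be read from the zeros. Given $\lambda$, take the longest final segment of cycles of the phase in which all zeros are at least $\lambda$, and set $D(\lambda)=\lambda\sum S(p)$, summed over that segment. The segment has multiplied $\nu(\{\lambda\})$ by at most $e^{-2D(\lambda)}$. Summing over its possible starting residuals shows that the current measure satisfies

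$$\int e^{2D}d\nu\le\kappa \tag{4.4}$$

Upper bounds for levels will come from the following test.

**Lemma 4.1.** *Let $F(\lambda)=T_t(1-2\lambda u^2)g(\lambda)$, where $t,u\ge1$, $g(0)=1$, and all zeros of the polynomial $g$ are real and positive. Suppose $\int_{|F|>1}F^2d\nu\le\epsilon/4$ for the current measure of a phase. Then any cycle of length at least $\deg F$ which starts from $\nu$ and leaves a nonzero residual has level at most $(tu)^{-2}$.*

*Proof* For $y=(tu)^{-2}$ we have $F(-y)\ge3$ and $\int F^2d\nu_y\le Z_y+\epsilon/4\le2Z_y$. By (3.2), $e^{-G(y)}\le2/9$. ■

### 4.2. Attempts

Fix a power of two $u$, a real number $\tau$ and an integer $d$ with

$$2^7\le u\le\sqrt\kappa,\qquad \tau\ge\ell^{20}\sqrt\kappa,\qquad 4\le d\le\ell^3 \tag{4.5}$$

Put $M=\tau/u$ and $\varphi_u(\lambda)=e\lambda u^2$. On $[u^{-2},1]$ we have $1\le\log\varphi_u\le\ell$.

The *charge* of a cycle of length $s$ is $s+\log p(-u^{-2})$, which is at most $\ell s$. For $\lambda\ge u^{-2}$ we have $|1-\lambda/\theta|\le\lambda u^2(1+u^{-2}/\theta)$. Hence cycles of total charge $\chi$ have a product $P$ with

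$$|P(\lambda)|\le\varphi_u(\lambda)^{\chi},\qquad\lambda\ge u^{-2} \tag{4.6}$$

Let $J=\lceil10\log_2\ell\rceil$, $I=\log_2u$, $\bar\imath=\max\{i,-J\}$ and $t_i=2^{-\bar\imath}u$.

**Attempt with parameters $(u,\tau,d)$**

1. If $u>\kappa^{1/4}$, perform one cycle of length $dt$, where $t=\lceil3\sqrt\kappa/u\rceil$. Unless the phase stops, the attempt *fails*.
2. Otherwise perform the following stage for each $i=-\ell,\dots,I$ in turn.
   - Repeat cycles of length $dt_i$ until their total charge reaches the quota $2^{-|\bar\imath|/4}M$.
   - Let $k_i$ be their number and $S_i$ the sum of their values $S(p)$. If $S_i<k_i(t_iu)^2/5$, the attempt *fails* and is broken off.
3. If all stages are completed without failure, the attempt *passes*.

**Lemma 4.2.** *An attempt has total charge at most $24M$. Its cycle lengths satisfy $s\le M/\ell$, $s\le2\ell^{13}\kappa^{1/4}$ and $\sum s^2\le48\ell^{13}\tau$. If it fails, and its last cycle has length $dt$, then that cycle has level greater than $(tu)^{-2}$.*

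*Proof* For $u>\kappa^{1/4}$ the bounds follow from $dt\le4\ell^3\sqrt\kappa/u$. The last claim follows from (4.3), since $(tu)^{-2}\le\epsilon/9$.

Let $u\le\kappa^{1/4}$. The quota of stage $i$, divided by the largest possible charge $\ell dt_i$ of one cycle, is at least $2^{-5J/4}\tau/(\ell du^2)\ge\ell^3$. Thus $k_i\ge\ell^3$, $dt_i\le M/\ell$, and no stage uses more than twice its quota. The quotas sum to at most

$$M\Big(\sum_{i\in\mathbb Z}2^{-|i|/4}+\ell\,2^{-J/4}\Big)\le12M$$

The longest cycle has length $d2^Ju\le2\ell^{13}u$, and $\sum s\le24M$. This proves the bounds.

Let $\delta_i^*$ be the level of the last cycle of stage $i$. Every cycle of the stage has $G(\delta_i^*)\ge\log2$, so (4.2) gives $k_i\log2\le2\delta_i^*S_i+\ell$. Hence

$$S_i\ge k_i/(5\delta_i^*) \tag{4.7}$$

and failure at stage $i$ implies $\delta_i^*>(t_iu)^{-2}$. ■

### 4.3. The effect of an attempt which passes

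A stage may produce much smaller zeros than planned, and these amplify components which earlier stages have damped. The next theorem shows that this costs only a constant factor, because the earlier stages must then also have done better than planned.

**Theorem 4.1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose an attempt passes and is followed by zero or more cycles of length one. Then there is a power of two $v$ with $u^2\le v\le\sqrt\kappa$ such that*

$$D(\lambda)\ge\frac{c_0\tau}{dv}\log\varphi_v(\lambda),\qquad v^{-2}\le\lambda\le2^{-11}/v \tag{4.8}$$

*Proof* Define $\delta_i$ and $X_i$ by

$$\delta_i=\min\{\delta_i^*,(t_iu)^{-2}\}=\frac{4^{\bar\imath}}{u^4X_i}$$

The $\delta_i$ are nondecreasing, and $1\le X_i\le2^\ell$ by (4.3). Since the attempt passes, (4.7) gives $S_i\ge k_i/(5\delta_i)$. All zeros produced after stage $i-1$ are at least $\delta_{i-1}$, so

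$$D(\lambda)\ge\lambda S_i,\qquad\lambda\le\delta_{i-1} \tag{4.9}$$

We first compare the $X_i$. Let $G_i$ be the gain of the last cycle of stage $i$. The next stage has the same length or half that length, and contains at least two cycles. So Lemma 3.1 gives $G_i/t_i\ge G_{i+1}/t_{i+1}$. For $i\le j$, Lemma 3.2 then yields

$$(t_i/t_j)\log2\le G_i(\delta_j^*)\le13\sqrt{\delta_j^*/\delta_i^*}$$

Since $(13/\log2)^2<352$, it follows that

$$X_j\le352X_i,\qquad i\le j \tag{4.10}$$

Next we bound $S_i$ for $i>-\ell$. A cycle of stage $i$ has length $s=dt_i\ge2t_{i-1}$ and level at least $\delta_{i-1}$. By Lemma 3.2 its zeros satisfy $u^{-2}/\theta_n\le s^2X_{i-1}/n^2$. As $s^s\le e^ss!$, its charge is at most

$$s+\sum_{n=1}^s\log(2s^2X_{i-1}/n^2)\le s(4+\log X_{i-1})$$

Dividing the quota by this number bounds $k_i$ from below, and we obtain

$$S_i\ge\frac{\tau u^2}{5d}\cdot\frac{2^{-\bar\imath-|\bar\imath|/4}X_i}{4+\log X_{i-1}} \tag{4.11}$$

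We now choose $v$. Let $f$ be the largest index in $[-\ell,0]$ with $X_f\le2^{-f}$. It exists because $X_{-\ell}\le2^\ell$. Then $X_i>2^{-\bar\imath}$ for $f<i\le0$. Also $X_{f+1}\ge X_f/2$: for $f<0$ this follows from maximality, and for $f=0$ from $X_0=1$.

Put $h=\min\{-f,J\}$ and $H=2^{h/10}$. Either $|f|=h$, or $h=J$ and $|f|\le\ell\le H$. In both cases (4.10) gives

$$4+\log X_i\le CH,\qquad i\ge f \tag{4.12}$$

Let $v$ be the least power of two with $v\ge2^{h/2}X_fu^2$. By (4.11) and (4.12),

$$S_{f+1}\ge\frac{c\tau u^2}{d}\cdot\frac{2^{3h/4}X_f}{H}\ge\frac{c\tau v}{d}$$

With (4.1) and (4.5) this shows $v\le Cd\kappa/\tau\le\sqrt\kappa$. With (4.9) it shows that for $v^{-2}\le\lambda\le\delta_f$,

$$D(\lambda)\ge\frac{c\tau}{dv}\,\lambda v^2\ge\frac{c\tau}{dv}\log\varphi_v(\lambda)$$

Now let $\delta_{i-2}<\lambda\le\delta_{i-1}$ with $f+2\le i\le I$. By (4.10), $\lambda\ge y$, where $y=4^{\bar\imath-2}/(352u^4X_f)$. We have $2^{\bar\imath-|\bar\imath|/4}X_i\ge2^{\bar\imath/4}$, by the choice of $f$ if $i\le0$ and because $X_i\ge1$ if $i>0$. Hence (4.11) and (4.12) give

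$$yS_i\ge\frac{c\tau\,2^{\bar\imath/4}}{du^2X_fH}\ge\frac{c\tau}{dv}\,2^{(\bar\imath+h)/4}H$$

where the last step uses the definition of $v$ and $2^{h/4}\ge H^2$. On the other hand $\bar\imath+h\ge0$ and $yv^2\le C4^{\bar\imath+h}X_f$. So (4.12) gives

$$\log\varphi_v(\lambda)=\log(\lambda/y)+\log(eyv^2)\le C\,(\lambda/y)\,2^{(\bar\imath+h)/4}H$$

Since $D(\lambda)\ge(\lambda/y)\,yS_i$, the required inequality holds for these $\lambda$ too.

The two cases cover $[v^{-2},\delta_{I-1}]$. Finally, (4.10) gives $\delta_{I-1}=1/(4u^2X_{I-1})\ge1/(1408v)\ge2^{-11}/v$. ■

A power of two $v\in[u^2,\sqrt\kappa]$ satisfying (4.8) will be called *admissible*. This can be checked from the zeros alone. By (4.4), every admissible $v$ satisfies

$$\int_{[v^{-2},\,2^{-11}/v]}\varphi_v^{\,2c_0\tau/(dv)}\,d\nu\le\kappa \tag{4.13}$$

Here and below, an integral over an empty interval is zero.

## 5. Adaptive restarting strategies and their complexity

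It remains to control the eigenvalues above $2^{-11}/v$. This is done with cycles of length one.

### 5.1. A deterministic online strategy

Let $d=\ell^3$, $\tau_0=\ell^{20+5\log_2\ell}\sqrt\kappa$ and $K=\lceil\ell^6\tau_0\rceil$.

**Phase of type I**

1. Set $u=2^7$ and $\tau=\tau_0$.
2. Make an attempt. If it fails, perform $2K$ cycles of length one and repeat step 2.
3. Replace $u$ by the least admissible $v$ and $\tau$ by $\tau/\ell^5$; go to 2.

The following lemma shows that after a failure, GMRES(1) must damp a larger interval than before.

**Lemma 5.1.** *Let $d=\ell^3$ and $z>0$. Suppose an attempt has just failed, its last cycle had length $dt$, and the current measure satisfies $\int_{[u^{-2},z]}\varphi_u^{12M}d\nu\le\kappa^2$. If $R=1400\ell^2t$ cycles of length one follow, the last of them has level at least $2z$.*

*Proof* Suppose its level is $\delta<2z$. Let $Q$ be the product of the $R$ linear polynomials, and let $n=200\ell t$, so that $R=7n\ell$. By (4.2), $R\log2\le2\log Q(-\delta)+\ell$. A zero above $16z$ contributes at most $1/8$ to $\log Q(-\delta)$, and any other zero at most $\ell$. Since $R\log2>R/4+2n\ell+\ell$, at least $n$ zeros of $Q$ lie in $(0,16z]$.

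Let $Q_1$ be the product of the factors of $Q$ whose zeros exceed $16z$, and put

$$g(\lambda)=\Big(1-\frac{\lambda}{64z}\Big)^nQ_1(\lambda),\qquad F(\lambda)=T_t(1-2\lambda u^2)g(\lambda)$$

Then $\deg F\le t+R\le dt$. On $[0,32z]$ we have $|g|\le1$, and on $[z,32z]$ we have $|g|\le e^{-n/64}$. For $\lambda=16zy$ with $y\ge2$, each omitted factor of $Q$ has modulus at least $y-1\ge1$, while $|1-y/4|\le(y-1)/2$. Thus $|g|\le2^{-n}|Q|$ there.

On $[0,1]$ the Chebyshev factor has modulus at most $(4\kappa)^t\le e^{\ell t}$. Since $\int Q^2d\nu\le1$,

$$\int_{\lambda>z}F^2d\nu\le e^{2\ell t-n/32}\int(1+Q^2)\,d\nu\le2e^{-4\ell}$$

On $[u^{-2},z]$ we have $F^2\le\varphi_u^{4M}$, so this interval contributes at most $e^{-8M}\kappa^2$. Elsewhere $|F|\le1$.

By Lemma 4.1, a further cycle of length $dt$, performed directly after the failure, would have level at most $(tu)^{-2}$. By Lemmas 3.1 and 4.2 it would leave a nonzero residual and have a greater level. This is a contradiction. ■

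**Proposition 5.1.** *A phase of type I stops, and its cycle lengths satisfy $\sum s^2\le\ell^{15}\tau_0$.*

*Proof* A pass requires $u\le\kappa^{1/4}$ and at least squares $u$. So there are at most $\log_2\ell$ passes, and (4.5) always holds.

Fix a pair $(u,\tau)$ reached by the phase. Number its attempts $j=0,1,\dots$, and put $z_j=2^{j-11}/u$. We claim that before attempt $j\le\ell-1$,

$$\int_{[u^{-2},z_j]}\varphi_u^{60(\ell-j)M}d\nu\le\kappa+j \tag{5.1}$$

For $j=0$ and $u=2^7$ the interval is empty. For $j=0$ and later values of $u$, the claim follows from (4.13), because $2c_0\ell^5/d\ge60\ell$.

Suppose (5.1) holds and attempt $j$ fails. By (4.6) and Lemma 4.2, the attempt has multiplied $\nu$ on $[u^{-2},1]$ by at most $\varphi_u^{48M}$. So Lemma 5.1 applies with $z=z_j$.

The first $R\le dt\le M/\ell$ cycles of length one have total charge at most $M$. At least $K$ more follow, all with zeros in $[2z_j,1]$. These multiply $\nu$ on $[0,2z_j]$ by at most $e^{-2K\lambda}$. Hence $[u^{-2},z_j]$ contributes at most $\kappa+j$ to the next integral (5.1). For $z_j<\lambda\le2z_j$,

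$$2K\lambda\ge2^{-10}\ell^6M\ge60\ell^2M$$

so the rest of the interval contributes at most $1$. This proves (5.1).

Levels never exceed $1$, so by Lemma 5.1 a failure requires $z_j\le\frac12$. Since $z_{\ell-1}>\frac12$, there are at most $\ell$ attempts for each pair $(u,\tau)$. The phase therefore stops, with

$$\sum s^2\le(1+\log_2\ell)\,\ell\,(48\ell^{13}\tau_0+2K)\le\ell^{15}\tau_0$$

At every point of the induction, this count also keeps the number of residuals below $\kappa$, as assumed in (4.4). ■

### 5.2. A strategy with look-ahead or randomization

In a phase of type I each pass reduces $\tau$ by a power of $\ell$. This loss becomes a constant if the runs of GMRES(1) end at suitable times. Let

$$d=22^5,\qquad c_1=\frac{c_0}{30d},\qquad\tau_0=\ell^{20+\log_2(1/c_1)}\sqrt\kappa,\qquad K=\lceil\ell^6\tau_0\rceil$$

Let $\xi_0,\xi_1,\dots$ be the zeros which GMRES(1) would produce if it were run indefinitely from the current residual. Unless its first cycle stops the phase, Lemma 3.3 applies. Call an integer $n\in[K,2K)$ *quiet* if

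$$\sum_{k=n-m}^{n+m-1}|\log(\xi_{k+2}/\xi_k)|\le\ell^4m/K \tag{5.2}$$

for every power of two $m$ with $2\le m\le K$.

For a given $m$, each $k$ occurs in at most $2m$ of these sums. By Lemma 3.3 the sums add up to at most $16m\ell$, so (5.2) is violated by at most $16K/\ell^3$ values of $n$. There are at most $\ell$ values of $m$. Hence the proportion of $n$ which are not quiet is at most $16/\ell^2$.

A *run* consists of $n$ cycles of length one. In the look-ahead version, $n$ is the least quiet integer, found from $3K+1$ such cycles on a copy of the iterate. In the randomized version, $n$ is drawn uniformly from the integers in $[K,2K)$.

**Phase of type II**

1. Set $u=2^7$ and $\tau=\tau_0$. Perform a run.
2. Make an attempt. If it fails, abandon the phase.
3. Perform a run. Then replace $u$ by the least admissible $v$ and $\tau$ by $c_1\tau$; go to 2.

**Lemma 5.2.** *Suppose a run with quiet $n$ has just ended, $\tau\le\tau_0$, and*

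$$\int_{[u^{-2},\,2^{-11}/u]}\varphi_u^{60M}d\nu\le\kappa$$

*Then the attempt with parameters $(u,\tau,22^5)$ does not fail.*

*Proof* Let $\alpha\le\beta$ be the numbers $\xi_{n-2},\xi_{n-1}$, and let $q(\lambda)=(1-\lambda/\alpha)(1-\lambda/\beta)$. If $\omega_1,\omega_2\in\mathbb C$ are the zeros of $1+q$, then

$$1-q^2=2\lambda\Big(\frac1\alpha+\frac1\beta\Big)\Big(1-\frac{\lambda}{\alpha+\beta}\Big)\Big(1-\frac\lambda{\omega_1}\Big)\Big(1-\frac\lambda{\omega_2}\Big) \tag{5.3}$$

Put $\rho=u^{-1/7}\le\frac12$. Around each of the five centers $z=\alpha,\beta,\alpha+\beta,|\omega_1|,|\omega_2|$, form the window $|1-\lambda/z|\le\rho$. Let $\Omega$ be the part of $[u^{-2},1]$ outside the windows. We first show that

$$\int_\Omega\varphi_u^{60M}d\nu\le\kappa+3 \tag{5.4}$$

The integrand is at most $e^{60\ell M}$. The points $\lambda\le2^{-11}/u$ contribute at most $\kappa$, by hypothesis.

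For $2^{-11}/u<\lambda\le\alpha/2$, use (5.2) with $\frac14<\ell^4m/K\le\frac12$. The last $m$ zeros lie in $[\alpha/2,1]$, so these cycles have multiplied $\nu(\{\lambda\})$ by at most $e^{-2m\lambda}$. As $2m\lambda\ge2^{-12}\ell^2M\ge60\ell M$, these points contribute at most $1$.

For $\lambda\in\Omega$ with $\lambda>\alpha/2$, (5.3) and $|1-\lambda/\omega|\ge|1-\lambda/|\omega||$ give $|1-q^2|\ge\rho^3$. Hence $|\log q^2|\ge\frac78\rho^3$. Use (5.2) with

$$\rho^4/200<\eta:=\ell^4m/K\le\rho^4/100$$

Each $\xi_k$ with $n-m\le k<n+m$ is within a factor $e^\eta$ of the number $\theta\in\{\alpha,\beta\}$ whose index has the same parity. Since $|1-\lambda/\theta|>\rho$,

$$|\lambda/\xi_k-\lambda/\theta|\le2\eta\lambda/\theta\le(3\eta/\rho)\,|1-\lambda/\theta|$$

Thus the product $\tilde q$ of two consecutive linear factors in this range satisfies $|\log\tilde q^2-\log q^2|\le\rho^3/8$. In particular $\log\tilde q^2$ has the sign of $\log q^2$ and modulus at least $\rho^3/2$.

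Let $P_-$ be the product of the last $m$ factors, and $P_+$ the product of the $m$ factors which would follow. Then

$$\max\{P_-^{-2},P_+^2\}\ge e^{m\rho^3/4},\qquad m\rho^3/4\ge\frac{K\rho^7}{800\ell^4}\ge\frac{\ell^2M}{800}\ge60\ell M$$

Both $\int_\Omega P_-^{-2}d\nu$ and $\int_\Omega P_+^2d\nu$ are bounded by squared residual norms, hence by $1$. This proves (5.4).

Now consider any cycle of the attempt, of length $dt$. Discard the centers below $u^{-2}/2$, whose windows lie in $[0,u^{-2}]$. Order the others as $z_1\le z_2\le\cdots$, and let

$$F(\lambda)=T_t(1-2\lambda u^2)\prod_j(1-\lambda/z_j)^{n_j},\qquad n_j=21\cdot22^{j-1}t$$

Then $\deg F\le dt$, and $|F|\le1$ on $[0,u^{-2}]$. On $[u^{-2},1]$ each linear factor has modulus at most $4\lambda u^2\le u^3$, and the Chebyshev factor at most $(4\lambda u^2)^t$.

In the window around $z_j$, the factors with larger index have modulus at most $1$. The Chebyshev factor and the factors with smaller index have total degree $22^{j-1}t$. So on the part of this window in $[u^{-2},1]$,

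$$|F|\le u^{3\cdot22^{j-1}t}\rho^{n_j}=1$$

On $\Omega$ we have $F^2\le\varphi_u^{4M}$, and the earlier cycles of the attempt have multiplied the measure by at most $\varphi_u^{48M}$. By (5.4), the integral of $F^2$ over $\Omega$ at the start of the cycle is at most $e^{-8M}(\kappa+3)\le\epsilon/4$. Lemma 4.1 shows that the cycle has level at most $(tu)^{-2}$, and Lemma 4.2 excludes failure. ■

**Proposition 5.2.** *A phase of type II satisfies $\sum s^2\le\ell^{15}\tau_0$, including any cycles performed on copies. The look-ahead version always stops. The randomized version stops with probability at least $\frac34$.*

*Proof* As before, there are at most $\log_2\ell$ passes, so (4.5) holds throughout, and

$$\sum s^2\le(1+\log_2\ell)(48\ell^{13}\tau_0+6K)\le\ell^{15}\tau_0$$

The integral in the hypothesis of Lemma 5.2 vanishes for the first attempt. For later attempts it is at most $\kappa$, by (4.13) and the choice of $c_1$. So if all runs are quiet, no attempt fails and the phase must stop.

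In the randomized version each run, conditionally on the past, is quiet with probability at least $1-16/\ell^2$. The phase is thus abandoned with probability at most $16(1+\log_2\ell)/\ell^2\le\frac14$. ■

### 5.3. The total work

We now remove the assumption that a spectral interval is known.

**Theorem 5.1.** *There are an absolute constant $C$ and three restart rules, none of which is given any spectral information, with the following property. Let $A$ be HPD with condition number at most $\kappa$, where $\kappa\ge16$. Let $b$ and the initial guess be arbitrary, and let $0<\zeta\le\frac12$. In exact arithmetic, restarted GMRES reduces the residual norm by the factor $\zeta$ with work at most*

$$C(a_w+b_w)\,\sqrt\kappa\,L\,\log\zeta^{-1}$$

*where*

1. *$L=(\log\kappa)^{C\log\log\kappa}$ for a deterministic online rule;*
2. *$L=(\log\kappa)^C$ for a deterministic look-ahead rule;*
3. *$L=(\log\kappa)^C$ for a randomized online rule, the bound being on the expected work.*

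*In the first two cases no cycle is longer than $C\kappa^{1/4}(\log\kappa)^{13}$.*

*Proof* Use phases of type I in case 1, and the two versions of type II in cases 2 and 3. Let $B_j$ be the bound $\ell^{15}\tau_0$ for the chosen type, computed with $2^j$ in place of $\kappa$. The ratio of consecutive numbers $(j+1)B_j$ tends to $\sqrt2$. Fix an absolute $j_0$ such that, for $j\ge j_0$, this ratio lies in $[\frac43,2]$ and $2^j$ is large enough for the preceding sections.

Perform one cycle of length one, and let $\theta\in[\lambda_{\min},\lambda_{\max}]$ be its zero. A *search* runs through $j=j_0,j_0+1,\dots$ and, for each $j$, through $i=0,\dots,j$. For each pair it performs a phase from the current residual, as though $A/(2^i\theta)$ had its spectrum in $[2^{-j},1]$. A phase is abandoned if its next cycle would take $\sum s^2$ beyond $B_j$, or if a required admissible or quiet number does not exist. The search ends when a phase stops.

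No cycle increases the residual norm, so each search multiplies $\|r\|^2$ by less than $\frac34$. Hence $O(\log\zeta^{-1})$ searches suffice.

Let $j_*=\max\{j_0,\lceil\log_2(2\kappa)\rceil\}$, and let $i\ge0$ be least with $2^i\theta\ge\lambda_{\max}$. For every $j\ge j_*$ we have $i\le j$, and the supposed spectral interval for the pair $(j,i)$ is correct. In cases 1 and 2, Propositions 5.1 and 5.2 show that the search ends with $j\le j_*$. Its total $\sum s^2$ is then at most

$$\sum_{j=j_0}^{j_*}(j+1)B_j\le4(j_*+1)B_{j_*}$$

In case 3 the value $j_*+k$ is reached with probability at most $4^{-k}$ and costs at most $2^k(j_*+1)B_{j_*}$. So the expected total is again $O(j_*B_{j_*})$.

Substituting the two values of $\tau_0$ gives the work bounds. The bound on the lengths comes from the definition of an attempt, as in Lemma 4.2, and holds whether or not the supposed interval is correct. ■

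## 6. Conclusions

For HPD systems, the work of order $\kappa$ found in [9] is a consequence of keeping the restart length fixed. With variable lengths and exact arithmetic, restarted GMRES comes within a factor $(\log\kappa)^{O(\log\log\kappa)}$ of the best worst-case cost of any polynomial method. With look-ahead, or in expectation with randomization, the factor is a fixed power of $\log\kappa$.

The constants are far too large for these rules to be used as they stand, and no numerical experiments or analysis of rounding errors are offered. We have not determined whether the logarithmic factors can be removed, or whether a deterministic online rule can attain a fixed power of $\log\kappa$. The proofs rely on the zeros of the cycle polynomials being real and positive, so indefinite and non-Hermitian systems would require further ideas.
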